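# A Short Proof of the Almost Space-Optimal Streaming Bound for ε-Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Zarrabi-Zadeh's theorem that, for every fixed $d\geqslant 2$, an ε-kernel of an insertion-only stream of points in $\mathbb R^d$ can be maintained in $O((1/\varepsilon^{(d-1)/2})\log(1/\varepsilon))$ space and $O(1+(1/\varepsilon^{(d-3)/2})\log(1/\varepsilon))$ amortized time per point. The model is the real RAM. As in the original, the constant update time for $d=2$ relies on constant-time rounding to a grid. Our algorithm performs Gaussian elimination on the stream, changing a pivot whenever one fixed coordinate doubles. Its analysis is a single induction on the coordinates. One linear identity replaces both the fatness argument and the composed projections of the original proof.

## 1 Introduction

A coreset is a small subset of a geometric data set on which an optimization problem has nearly the same answer as on the whole. For extent measures, the standard coreset is the *ε-kernel* of Agarwal, Har-Peled, and Varadarajan [1], which preserves the width in every direction up to a factor $1-\varepsilon$. Every finite set in $\mathbb R^d$ has an ε-kernel of size $O(1/\varepsilon^{(d-1)/2})$, and this is tight in the worst case.

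In the data stream model, the points are seen once, and only a few can be kept. Static kernel constructions begin by choosing coordinates that fit the shape of the input. The difficulty in a stream is that this shape may change any number of times, and the errors caused by these changes must not accumulate.

The first streaming algorithm [1] used $O((1/\varepsilon^{(d-1)/2})\log^d n)$ space for $n$ points. Chan [7] obtained space independent of $n$, and Agarwal and Yu [3] reduced it to $O(1/\varepsilon^{d-3/2})$, which is optimal in the plane. Zarrabi-Zadeh [12] then reached $O((1/\varepsilon^{(d-1)/2})\log(1/\varepsilon))$ in every fixed dimension. Arya and Chan [4] later obtained faster updates in high dimensions by speeding up the computation of discrete Voronoi diagrams. We know of no earlier proof of the space bound that is simpler than the one in [12].

**Our Results.** We reprove the main theorem of [12] (Theorem 3 there), with the same space and update time.

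The outline of our algorithm is inherited. Chan [7] introduced the idea of cutting the stream into epochs by a doubling rule, keeping the last $O(\log(1/\varepsilon))$ epochs, and flattening the older ones onto a hyperplane. Compression of finished epochs comes from [3, 12]. We follow [12] in nesting the epochs and in buffering points at the bottom level.

The new point is the choice of what doubles. In [12] it is the Euclidean distance to a flat. The hyperplane that receives the old points then turns from one epoch to the next, so one must compose an unbounded sequence of projections and control its total error. We double *one fixed coordinate* instead, and move each point parallel to the current pivot until this coordinate vanishes. The hyperplane now stays put. An old point is moved onto it once, by a tiny multiple of an input vector, and such a move is harmless in every direction. The same map also normalizes the points of the current epoch. Table 1 lists the resulting simplifications.

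Table 1. The ingredients of the two proofs.

| Task | Zarrabi-Zadeh [12] | Here |
|---|---|---|
| Current epoch | Self-respecting sequences and an inscribed box (Lemma 1 there) | Identity (3) |
| Old epochs | Composed projections, their weak inverses, and a telescoping estimate (Lemmas 2 and 3 there) | Identity (3) again |
| Recursion | On the level and the dimension | On the level |
| Degenerate input | Perturbation | The convention $0/0=0$ |
| Static kernels | Quoted from [7] | A by-product (Lemma 3) |

## 2 Preliminaries

Throughout, $d\geqslant2$ is fixed, and hidden constants depend only on $d$. We regard the items of a stream as distinct even when their coordinates agree. For a finite set $P\subset\mathbb R^d$, a nonempty subset $Q$, and a vector $u\in\mathbb R^d$, let

$$w(P,u)=\max_{p,q\in P}\langle p-q,u\rangle,\qquad \mathrm{loss}_u(P,Q)=\max_{p\in P}\langle p,u\rangle-\max_{q\in Q}\langle q,u\rangle .$$

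The set $Q$ is an *ε-kernel* of $P$ if $w(Q,u)\geqslant(1-\varepsilon)w(P,u)$ for all $u$.

We fix an integer $r\geqslant2$, later chosen to be $\Theta(1/\sqrt\varepsilon)$, and put

$$\delta=1/r^2,\qquad m=r^{d-1},\qquad b=\lceil\log_2(1/\delta)\rceil,\qquad \tau=1+r^{d-3}\log r .$$

For $0\leqslant k\leqslant d$, a point or a set is *$k$-bounded* if its first $k$ coordinates lie in $[-1,1]$. We call $Q\subseteq P$ a *$(k,C)$-summary* of $P$ if, for all $u\in\mathbb R^d$,

$$\mathrm{loss}_u(P,Q)\leqslant C\delta\, M_k(P,u),\qquad\text{where}\quad M_k(P,u)=\sum_{i=1}^k|u_i|+\max_{p\in P}|\langle p,u\rangle| .$$

The empty set counts as a summary of itself. Our induction runs from $k=d$, where absolute error is allowed, to $k=0$, where summaries give kernels. Measuring the error against a reference body is similar to the use of kernels with respect to another set in [2].

We quote one textbook result, which is needed only for the update time. It follows from three-dimensional halfspace intersection and planar point location.

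**Theorem 1 ([9, 10])** *Given $n\geqslant2$ affine functions on $\mathbb R^2$ and $N$ points, one can find a function of largest value at each of the points in $O((n+N)\log n)$ total time and $O(n+N)$ space.*

We work on the real RAM and count space in words. For $d=2$ only, we also assume that a number can be rounded to a grid, and its grid index obtained, in constant time. The proof in [12] uses this operation too, through the static algorithm of [7].

## 3 Bounded Substreams

We begin with streams that stay in a known cube. The construction is a version of the nearest-neighbor method of Dudley [8] and Bronshteyn and Ivanov [6], which was applied to kernels in [7, 11]. We use paraboloids in place of spheres, so that the error bound follows by completing a square. Points are processed in batches, as in [12], and each batch is a discrete Voronoi computation of the kind used in [7].

**Lemma 1** *For a stream in $[-1,1]^d$, a $(d,d)$-summary can be maintained in $O(m)$ space and $O(\tau)$ amortized time per point, with $O(1)$ initialization time.*

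**Proof:** A *site* is a triple $(j,\sigma,z)$ with $1\leqslant j\leqslant d$, $\sigma=\pm1$, and $z\in\frac1r\mathbb Z^{d-1}\cap[-2,2]^{d-1}$. There are $g=2d(4r+1)^{d-1}=\Theta(m)$ sites. The *score* of a point $x$ at this site is

$$\sigma x_j-\tfrac12\|\bar x-z\|^2,$$

where a bar denotes deletion of coordinate $j$. We append arriving points to a list $Q$. When its length reaches $2g$, we choose a highest-scoring point for each site and discard all points not chosen. Thus, for each site, $Q$ always contains a highest-scoring point of the entire stream $P$.

Fix $p\in P$ and $u\neq0$. By scaling, assume that $\|u\|_\infty=1$, say $u_j=\sigma=\pm1$. Let $z$ be a grid point nearest to $\bar p+\bar u$. Up to a term independent of $x$, the score at $(j,\sigma,z)$ equals

$$\langle x,u\rangle-\tfrac12\|\bar x+\bar u-z\|^2 .$$

A highest-scoring point $q\in Q$ therefore satisfies

$$\langle q,u\rangle\geqslant\langle p,u\rangle-\tfrac12\|\bar p+\bar u-z\|^2\geqslant\langle p,u\rangle-(d-1)\delta/8 .$$

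Hence $\mathrm{loss}_u(P,Q)\leqslant\frac{d-1}8\delta\|u\|_1$ for every $u$.

At least $g$ insertions precede each cleanup of the list, so it remains to perform a cleanup in $O(g\tau)$ time. For fixed $j$ and $\sigma$, the scores become affine functions of $z$ once the common term $-\frac12\|z\|^2$ is dropped. If $d\geqslant3$, split the grid into $O(r^{d-3})$ planar grids, each with $O(r^2)=O(g)$ points, and apply Theorem 1 to each in turn. This takes $O(r^{d-3}g\log r)$ time and $O(g)$ space.

If $d=2$, compute the scores from coordinates rounded to the nearest multiple of $\delta$. This adds at most $\delta\|u\|_1$ to the loss, which stays within $d\delta\|u\|_1$. The affine functions are now $O(r)$ lines whose slopes range over $2r^2+1$ grid values. Two passes of radix sort order them by slope, a stack scan builds their upper envelope, and one sweep evaluates it on the grid. The total time is $O(r)=O(g)$. □

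## 4 The Main Algorithm

A *level-$k$ instance* receives a $k$-bounded stream and holds a subset of it. At level $d$ we use Lemma 1. Now let $k<d$, write $y(p)=p_{k+1}$, and let $e$ be the $(k+1)$-st unit vector.

**Elimination.** For $k$-bounded points $p$ and $v$ with $|y(p)|\leqslant2|y(v)|$, define

$$T_v(p)=\tfrac13\,(p-tv+te),\qquad\text{where } t=y(p)/y(v)\text{ and }0/0=0. \tag{1}$$

We call $v$ the *pivot*. The vector $p-tv$ has $y$-coordinate zero, and the multiplier $t$ is recorded in the vacated position. Since $|t|\leqslant2$, the point $T_v(p)$ is $(k+1)$-bounded. It carries $p$ as a label, so every set of transformed points corresponds to a set of the points they came from. Labels take $O(1)$ words per point, as there are only $d+1$ levels.

**Compression.** If a $k$-bounded set $S$ is available all at once, one pivot per level suffices. The procedure $\mathrm{Compress}_d(S)$ applies Lemma 1 to $S$. For $k<d$, the procedure $\mathrm{Compress}_k(S)$ chooses $v\in S$ maximizing $|y(v)|$ and returns the subset of $S$ corresponding to $\mathrm{Compress}_{k+1}(T_v(S))$. An empty input gives an empty output.

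**Insertion.** A level-$k$ instance consists of a pivot $v$, a queue of point sets called *blocks*, and two level-$(k+1)$ instances, Current and Old. Initially $v=0$ and everything else is empty. The instance *holds* the points in its blocks, together with the points whose images are held by Current or Old. Figure 1 gives the update.

```
Insert(p):
1:  if |y(p)| > 2|y(v)| then
2:      S ← the points whose images are held by Current
3:      append the block Compress_k(S) to the queue
4:      v ← p;  Current ← a new empty instance
5:      if the queue has more than b blocks then
6:          remove the oldest block B from the queue
7:          for each q in B do Old.Insert(T_v(q))
8:  Current.Insert(T_v(p))
```

Figure 1. Insertion at a level $k<d$.

The changes of pivot divide the stream into *epochs* $0,1,2,\dots$, with pivots $v^{(0)}=0,v^{(1)},v^{(2)},\dots$. Every point $q$ of epoch $i$ has $|y(q)|\leqslant2|y(v^{(i)})|$, and $|y(v^{(i+1)})|>2|y(v^{(i)})|$. The block of epoch $i$ leaves the queue when $v=v^{(i+b+1)}$. So in line 7,

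$$|y(q)|\leqslant 2|y(v^{(i)})|\leqslant2^{-b}|y(v)|\leqslant\delta\,|y(v)| . \tag{2}$$

In particular, $T_v$ is defined in lines 7 and 8, and both Current and Old receive $(k+1)$-bounded streams.

## 5 Analysis

The next lemma carries a summary up one level. Case (a) serves Current and Compress. Case (b) serves Old, and it allows any number of different pivots.

**Lemma 2** *Let $k<d$, let $P$ be $k$-bounded, and let $\emptyset\ne S\subseteq P$. Assign to each $p\in S$ a pivot $v(p)\in P\cup\{0\}$, and suppose that either*

*(a) all the pivots equal one point $v$, and $|y(p)|\leqslant2|y(v)|$ for all $p\in S$; or*

*(b) $|y(p)|\leqslant\delta|y(v(p))|$ for all $p\in S$.*

*Write $p'=T_{v(p)}(p)$, and let $S'$ and $Q'$ be the images of $S$ and of a subset $Q\subseteq S$. If $Q'$ is a $(k+1,C)$-summary of $S'$, where $C\geqslant1$, then for every $u$,*

$$\mathrm{loss}_u(S,Q)\leqslant11\,C\delta\,M_k(P,u).$$

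**Proof:** Put $M=M_k(P,u)$. Let $u'$ be $u$ with its $(k+1)$-st coordinate replaced by a number $c$. In (1), the vector $p-t\,v(p)$ vanishes in that coordinate, so

$$3\langle p',u'\rangle=\langle p,u\rangle+t\,\bigl(c-\langle v(p),u\rangle\bigr). \tag{3}$$

In case (a), choose $c=\langle v,u\rangle$, which makes the last term zero. In case (b), choose $c=0$. The last term then has absolute value at most $\delta M$, because $|t|\leqslant\delta$. In both cases,

$$|c|\leqslant M\qquad\text{and}\qquad|3\langle p',u'\rangle-\langle p,u\rangle|\leqslant\delta M\quad\text{for all }p\in S.$$

It follows that $M_{k+1}(S',u')\leqslant M+|c|+(1+\delta)M/3\leqslant3M$, and that

$$\mathrm{loss}_u(S,Q)\leqslant3\,\mathrm{loss}_{u'}(S',Q')+2\delta M\leqslant(9C+2)\delta M\leqslant 11\,C\delta M.\qquad\square$$

**Lemma 3** *For a $k$-bounded set $S$, the procedure $\mathrm{Compress}_k(S)$ returns a $(k,11^{d-k}d)$-summary of $O(m)$ points, in $O(1+|S|\tau)$ time and $O(|S|+m)$ space.*

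**Proof:** The procedure makes $d-k$ linear-time elimination steps and then uses Lemma 1 once. Apply Lemma 2(a), with $P=S$, to each step. □

**Theorem 2 (Zarrabi-Zadeh [12])** *Fix $d\geqslant2$ and let $0<\varepsilon\leqslant1/2$. In the model of Section 2, an ε-kernel of any insertion-only stream of points in $\mathbb R^d$ can be maintained deterministically in $O((1/\varepsilon^{(d-1)/2})\log(1/\varepsilon))$ space and $O(1+(1/\varepsilon^{(d-3)/2})\log(1/\varepsilon))$ amortized time per point.*

**Proof:** Let $C_k=33^{d-k}d$. We show by downward induction on $k$ that a level-$k$ instance always holds a $(k,C_k)$-summary of the stream $P$ it has received. For $k=d$, this is Lemma 1.

For $k<d$, fix $u$ and put $\eta=11\,C_{k+1}\delta M_k(P,u)$. Start with a point of $P$ that maximizes $\langle\cdot,u\rangle$. We replace it at most three times, and each replacement lowers its inner product with $u$ by at most $\eta$.

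1. Replace it by a point whose image Current held at the end of its epoch, or holds now if that epoch is unfinished. This uses Lemma 2(a) and the induction hypothesis, with $S$ the epoch.
2. If the epoch is finished, replace the result by a point in the block of that epoch. This uses Lemma 3, since $11^{d-k}d\leqslant11\,C_{k+1}$ and $M_k(S,u)\leqslant M_k(P,u)$ for $S\subseteq P$.
3. If that block has left the queue, replace the result by a point whose image Old holds now. This uses (2), Lemma 2(b), and the induction hypothesis, with $S$ the union of all removed blocks.

The final point is held by the instance. The loss is thus at most $3\eta=C_k\delta M_k(P,u)$, which completes the induction.

Given an arbitrary stream $P$, translate it so that its first point is the origin, and feed it to a level-$0$ instance. Since $0\in P$, we have $M_0(P,u)\leqslant w(P,u)$. The held set $Q$ therefore satisfies

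$$w(P,u)-w(Q,u)=\mathrm{loss}_u(P,Q)+\mathrm{loss}_{-u}(P,Q)\leqslant2C_0\delta\,w(P,u).$$

With $r=\lceil\sqrt{2C_0/\varepsilon}\,\rceil$, the set $Q$ is an ε-kernel.

**Space Complexity.** The instances form a binary tree of depth $d$. Each leaf uses $O(m)$ space, and each internal node stores at most $b+1$ blocks of $O(m)$ points. Including the workspace of Compress, the total is $O(bm)=O((1/\varepsilon^{(d-1)/2})\log(1/\varepsilon))$.

**Update Time.** A point received at level $k<d$ is inserted into Current once, takes part in line 3 at most once, and is inserted into Old at most once. Creating an empty instance takes $O(1)$ time. Listing and discarding Current takes $O(1+|S|)$ time, since in any queue only the block of epoch $0$ can be empty. We charge the constant costs of an epoch change to the new pivot, and the remaining costs of lines 2–4 to the points of $S$. By Lemmas 1 and 3, the amortized cost $t_k$ at level $k$ satisfies

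$$t_d=O(\tau),\qquad t_k\leqslant2t_{k+1}+O(\tau).$$

Hence $t_0=O(\tau)=O(1+(1/\varepsilon^{(d-3)/2})\log(1/\varepsilon))$. □

## 6 Conclusions

When epochs are defined by a fixed coordinate, one elimination step handles both the current points and the old ones, and the streaming bound of [12] follows from the case of a cube. In our algorithm, the factor $\log(1/\varepsilon)$ in the space comes only from the length of the queues. Agarwal and Yu [3] removed this factor in the plane. We have not addressed the question, raised in [12], of removing it in higher dimensions.
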